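# The Star Number Characterizes Safe Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must keep an unknown cost below a threshold at every step can play only actions whose safety it has certified. Known regret bounds for this problem in Markov decision processes assume linear models and leave polynomial gaps to the lower bounds. We show that, with i.i.d. initial states and finite star convex action sets, the difficulty of the problem is governed by the *star number* of the cost class.

For every convex symmetric cost class, we determine the minimax regret of learning with no safety violation, provided the dynamics are no more complex than the costs. It is $\tilde\Theta(\min\{HK,\ H^2\sqrt{d_KK}/\Delta\})$. Here $K$ is the number of episodes, $H$ is the horizon, $\Delta$ is the safety margin of a known baseline action, and $d_K$ is the star number at the resolution of $K$ samples. The rate holds for every $K$ and involves no covering number. It covers linear, kernel and Hölder classes, and for the first two our algorithm runs in polynomial time. Without convexity, we show that sublinear regret with no violation is possible exactly when the star number is finite at every scale.

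## 1 Introduction

In many applications of reinforcement learning (RL), one unsafe action is unacceptable, yet the agent does not know which actions are unsafe. It starts from a conservative baseline, takes noisy measurements of a safety cost, and must move toward better actions without crossing the limit.

Amani, Thrampoulidis and Yang (2021) formalized this task for linear Markov decision processes (MDPs) of dimension $d$. They stated a regret bound of $\tilde O(d^{3/2}H^3\sqrt K/\Delta)$ with no violation, which suggests that safe learning is nearly as easy as ordinary learning. Their work leaves two questions. What is the exact price of safety? And for which models is safe learning possible at all? They note in particular that safe RL with Gaussian processes had no regret analysis.

We answer both questions in terms of the star number of the cost class. Informally, this is the number of places where the cost could change while staying almost the same at all the others.

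- **The minimax rate for every convex symmetric class.** We give an algorithm, Safe On-Policy Optimization (SOPO), and a lower bound for each such cost class (Theorems 1 and 2). They match up to logarithms in $K$, $H$, $\Delta$ and the class. The rate is $H^2\sqrt{dK}/\Delta$ for linear models and $H^2\sqrt{\gamma_KK}/\Delta$ for any bounded kernel with information gain $\gamma_K$.
- **Learnability without convexity.** Finite star numbers suffice for sublinear regret, and an infinite star number of the cost class rules it out (Theorem 3). Some classes that are easy to learn without constraints therefore cannot be learned safely.

The main difficulty is the upper bound. The usual optimistic analysis needs confidence bounds that hold uniformly over a class, and it pays an entropy factor that the lower bound does not contain. SOPO avoids this factor in three steps. It uses nearly unbiased linear estimators on small fresh batches. It pays for their noise, and for its own caution, with a bonus proportional to the *variance*. Finally, it turns pointwise confidence intervals into safety along the trajectory by showing that one fixed measure nearly dominates the state distributions of all policies.

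**Notation.** We write $[n]=\{1,\dots,n\}$ and $[\mathbb P_hV](s,a)=\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}V(s')$. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Theta$ hide logarithmic factors. All functions that appear are assumed measurable, which is automatic for countable state spaces.

### 1.1 Problem formulation

**Finite-horizon Markov decision process.** An MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,c)$ has unknown transitions $\mathbb P_h$, rewards $r_h\in[0,1]$ and costs $c_h\in[0,1]$. The initial states of the $K$ episodes are i.i.d. from an unknown distribution. After playing $a_h$ in state $s_h$, the agent observes the reward, the next state, and $z_h=c_h(s_h,a_h)+\epsilon_h$. Given the past, the law of $(\epsilon_h,s_{h+1})$ depends only on $(h,s_h,a_h)$, and $\epsilon_h$ is zero-mean and $1$-subGaussian.

**Safety constraint.** An action is safe at $(h,s)$ if $c_h(s,a)\le\tau$, where $\tau$ is known. An algorithm is *$\delta$-safe* if, with probability at least $1-\delta$, all $KH$ actions that it plays are safe.

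**Goal.** Let $V_h^*$ be the optimal value function among policies that use only safe actions. We seek a $\delta$-safe algorithm that minimizes the expectation of
$$R_K=\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^H r_h(s_h^k,a_h^k)\Big).$$

The first two assumptions are the finite star convexity and the known safe action of Amani et al. (2021), stated without features.

**Assumption 1 (Finite star convex actions).** An action $(i,\alpha)\in[N]\times[0,1]$ consists of a direction and a step length. All actions $(i,0)$ equal a baseline action $a_0$. For fixed $h,s,i$, each of $\mathbb P_h$, $r_h$ and $c_h$ is affine in $\alpha$.

**Assumption 2 (Safe baseline).** The cost $\tau_h(s)=c_h(s,a_0)$ is known, and $\Delta_h(s):=\tau-\tau_h(s)\ge\Delta$ for some $\Delta\in(0,1]$.

Define the *slope* $g_h(s,i)=c_h(s,(i,1))-\tau_h(s)\in[-1,1]$. The longest safe step in direction $i$ is
$$\alpha_h^*(s,i)=\frac{\Delta_h(s)}{\max\{\Delta_h(s),g_h(s,i)\}}.$$
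Action values are affine in $\alpha$, so some optimal action is either $a_0$ or of the form $(i,\alpha_h^*(s,i))$.

**General function approximation.**

**Assumption 3 (Function classes).** A known class $\mathcal F$ of functions on $\mathcal S\times\mathcal A$ contains $r_h$ and $\mathbb P_hV$ for all $h$ and all $V:\mathcal S\to[0,1]$. For a known class $\mathcal G$ on a set $\mathcal X$, a known map $\psi:\mathcal S\times[N]\to\mathcal X$ and known nominal slopes $\bar g_h$, we have $g_h=\bar g_h+f_h\circ\psi$ with $f_h\in\mathcal G$.

We call a class a *ball* if it is convex, symmetric and pointwise bounded. **In Sections 2 and 3, $\mathcal F$ and $\mathcal G$ are balls.** A linear MDP satisfies Assumption 3 with balls of linear functions, where $\psi$ is the difference between the features of $(i,1)$ and $a_0$.

**Definition 1 (Stars).** An *$\varepsilon$-star of size $n$* in a class $\mathcal G$ consists of points $x_1,\dots,x_n$, a center $f_0\in\mathcal G$ and functions $f_1,\dots,f_n\in\mathcal G$ such that, for each $j\in[n]$,
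$$|f_j(x_j)-f_0(x_j)|\ge\varepsilon,\qquad \sum_{l\ne j}\big(f_j(x_l)-f_0(x_l)\big)^2\le\varepsilon^2 .$$
The *star number* $\mathfrak s(\mathcal G,\varepsilon)$ is the supremum of such $n$. For a ball, $d_K(\mathcal G)$ is the largest $n\le K$ for which there is a $\sqrt{n/K}$-star of size $n$ with center $0$. We put $d_{\mathcal G}=\max\{1,d_K(\mathcal G)\}$, and define $d_{\mathcal F}$ likewise.

### 1.2 Related works

**Safe learning with linear models.** Per-step constraints in linear bandits were studied by Amani et al. (2019), Pacchiano et al. (2021) and Hutchinson et al. (2024). The device of shrinking an action toward the baseline comes from this literature. For linear MDPs, Roknilamouki et al. (2025) repaired a covering argument of Amani et al. (2021) and obtained $\tilde O((d^{3/2}+d/\Delta)H^2\sqrt K)$. Shi et al. (2023) treat linear mixture MDPs with unsafe states. Their lower bound is $\tilde\Omega(\max\{dH\sqrt K,H/\Delta^2\})$, in which the margin does not multiply $\sqrt K$. Constraints on the expected cost of an episode are a different problem; see Kitamura et al. (2025), and Zuo and Stradi (2026) for a margin-dependent lower bound.

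**Safe learning with nonlinear models.** Turchetta et al. (2016) use Gaussian processes with known deterministic transitions. Wendl et al. (2026) prove sublinear regret for safe exploration from a policy prior, in terms of the information gain. Wei et al. (2024) allow kernel costs but permit violations. Sridharan and Yoo (2024) treat general constraint classes in online learning without transitions, using the eluder dimension of Russo and Van Roy (2013). We know of no earlier bounds for safe RL that match class by class.

**Tools.** The star number is due to Hanneke and Yang (2015), and its real-valued form to Foster et al. (2021). It also governs error-free classification with abstention (Hanneke, 2016). Our closure assumption on $\mathcal F$ and our use of sensitivities follow Wang et al. (2020), whose unconstrained bound involves both the eluder dimension and covering numbers. For unconstrained kernel RL, see Vakili (2024) and Hu and Simchi-Levi (2026). Our estimators are the minimax linear estimators of Donoho (1994). Fresh on-policy batches were used by Liu et al. (2023), with sample complexity of order $\varepsilon^{-3}$, and propagated variance bonuses by Luo et al. (2021).

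## 2 Safe On-Policy Optimization

For a ball $\mathcal F$, a list of points $X=(x_1,\dots,x_n)$ and $\lambda>0$, the *sensitivity* of a point $x$ is
$$\sigma_\lambda(x;X)=\sup_{f\in\mathcal F}\frac{f(x)^2}{\lambda+\sum_j f(x_j)^2}.$$

**Lemma 1 (Linear estimators).**
$$\sigma_\lambda(x;X)=\min_{w\in\mathbb R^n}\Big\{\|w\|_2^2+\frac1\lambda\sup_{f\in\mathcal F}\Big(f(x)-\sum_jw_jf(x_j)\Big)^2\Big\}.\tag{1}$$

Given labels $y_j$, the *linear estimate* at $x$ is $\sum_jw_jy_j$, where $w$ is the minimizer in (1). Thus $\|w\|_2^2\le\sigma_\lambda$, and the bias on $\mathcal F$ is at most $\sqrt{\lambda\sigma_\lambda}$. For linear and kernel balls this estimate is ridge regression.

The parameters of the algorithm are
$$L=\log\frac{eKH}{\delta},\qquad D=d_{\mathcal F}+\frac{d_{\mathcal G}}{\Delta^2},\qquad J=\Big\lceil\log_2\frac{2KH}\delta\Big\rceil,\qquad B=8+\log K,$$
$$m=\Big\lceil L\sqrt{\tfrac{KD}{\log(N+1)}}\Big\rceil,\qquad T=\Big\lfloor\frac K{2Jm}\Big\rfloor,\qquad \lambda=\frac{2m}K,$$
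$$\delta'=\frac{\delta}{2K^2H(N+1)^{J+1}},\qquad \beta=2+\sqrt{2\log(K/\delta')}.$$
If $K<\max\{32LD,\log(N+1)\}$, we set $T=0$ instead.

> **Algorithm 1 (SOPO).**
>
> 1. Let $\pi_{1,h}(\cdot|s)$ be uniform on $\{0,1,\dots,N\}$.
> 2. For rounds $t=1,\dots,T$:
>    - Define $a_{t,h}(s,i)=(i,\alpha_{t,h}(s,i))$ by (2) for $i\ge1$, and let $a_{t,h}(s,0)=a_0$.
>    - Play $2J$ groups of $m$ episodes. At $(h,s)$, draw $i\sim\pi_{t,h}(\cdot|s)$ and play $a_{t,h}(s,i)$.
>    - Compute slope estimates from group $1$, and bonuses (3) from groups $1,\dots,J$.
>    - Compute the critic (5) from groups $J+1,\dots,2J$, and update the policy by (6).
> 3. Play $a_0$ in all remaining episodes.

### 2.1 Overview

We drop the indices $h,s,i$ when they are clear.

**Safe step lengths.** Consider the ball $\{(x,\alpha)\mapsto\alpha f(x):f\in\mathcal G\}$. Each episode of group $1$ that draws a direction $i_h\ge1$ supplies the point $(\psi(s_h,i_h),\alpha_h)$ and the label $z_h-\tau_h(s_h)-\alpha_h\bar g_h(s_h,i_h)$.

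For a query $(s,i)$, let $\hat g_t$ be $\bar g_h(s,i)$ plus the linear estimate at $(\psi(s,i),1)$. Let $u_t$ be the sensitivity of that point plus $1/K$. The estimates of earlier rounds are pooled according to their precision:
$$S_t=1+\sum_{j<t}\frac1{u_j},\qquad \tilde g_t=\frac1{S_t}\sum_{j<t}\frac{\hat g_j}{u_j},\qquad U_t=\min\Big\{1,\tilde g_t+\frac{\beta}{\sqrt{S_t}}\Big\},\qquad \alpha_t=\frac{\Delta_h(s)}{\max\{\Delta_h(s),U_t\}}.\tag{2}$$
We always have $\alpha_t\in[\Delta,1]$.

**Proposition 1 (Safety).** Under Assumptions 1–3, SOPO is $\delta$-safe.

**Bonuses.** The step-$h$ state-action pairs of each group give a sensitivity of $(s,a_{t,h}(s,i))$ for the ball $\mathcal F$. Let $v_t$ be the largest of these over groups $1,\dots,J$, and set
$$b_{t,h}(s,i)=\min\Big\{1,\ B^2\Big(v_t+\frac{\alpha_t^2u_t}{\Delta^2}\Big)\Big\}.\tag{3}$$
The term with $u_t$ is omitted for $i=0$. Unlike an upper confidence bonus, (3) has no square root.

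**Critic.** Along each episode of the last $J$ groups, put $Y_{H+1}=0$ and
$$\bar Y_h=\frac{r_h(s_h,a_h)}H+Y_{h+1},\qquad Y_h=(1-b)\bar Y_h+b(B-1),\qquad b=b_{t,h}(s_h,i_h).\tag{4}$$
Call $(h,s,i)$ *covered* if one of these groups gives $(s,a_{t,h}(s,i))$ a sensitivity of at most $v_t$. In that case let $\hat q$ be the linear estimate from the first such group, with labels $\bar Y_h$. Otherwise let $\hat q=0$. With $b=b_{t,h}(s,i)$, define
$$\hat Q_{t,h}(s,i)=\max\{-1,\ (1-b)\hat q+b(B-2)\}.\tag{5}$$

**Policy update.** The new policy is
$$\pi_{t+1,h}(i|s)\ \propto\ \pi_{t,h}(i|s)\exp\big(-e^{-1-\hat Q_{t,h}(s,i)}\big).\tag{6}$$

These quantities are evaluated only at visited states, from the stored data. A run solves $O(K^2HN)$ convex programs of the form (1). It therefore takes polynomial time for linear and kernel balls, whatever the size of $\mathcal S$.

## 3 Theoretical guarantees of SOPO

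**Theorem 1 (Regret of SOPO).** Under Assumptions 1–3, for all balls $\mathcal F,\mathcal G$, all $K,H,N\ge1$ and all $\delta\in(0,1)$, SOPO is $\delta$-safe and
$$\mathbb E R_K\le CL^4H^2\sqrt{K\log(N+1)}\,\Big(\sqrt{d_{\mathcal F}}+\frac{\sqrt{d_{\mathcal G}}}{\Delta}\Big).$$

The margin multiplies only the complexity of the cost class. The next theorem shows that this term is unavoidable for every ball.

**Theorem 2 (Lower bound).** Let $\mathcal G$ be any ball, let $K,H\ge1$, and let $\Delta\le1/2$ and $\delta\le1/16$. There is a family of MDPs satisfying Assumptions 1–3, with cost class $\mathcal G$, $N=1$, $d_{\mathcal F}\le4$, and known rewards and transitions, with the following property. Every algorithm that is $\delta$-safe on the family has, on one of its members,
$$\mathbb E R_K\ge\frac1{128}\min\Big\{HK,\ \frac{H^2\sqrt{d_K(\mathcal G)K}}{\Delta}\Big\}.$$

Since $R_K\le HK$, the two theorems give the minimax rate.

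**Corollary 1.** Let $\mathcal G$ be a ball with $d_K(\mathcal G)\ge1$, and let $\Delta\le1/2$ and $\delta\le1/16$. Consider all problems with cost class $\mathcal G$, polynomially many directions in $K$, and $d_{\mathcal F}\le d_{\mathcal G}/\Delta^2$. The minimax expected regret of $\delta$-safe learning is
$$\tilde\Theta\Big(\min\Big\{HK,\ \frac{H^2\sqrt{d_K(\mathcal G)K}}{\Delta}\Big\}\Big).$$

### 3.1 Proof sketch of Theorem 1

The star number enters through the following lemma, in which $X_{-j}$ denotes $X$ without its $j$-th point.

**Lemma 2 (Total sensitivity).** For a ball $\mathcal F$, any $n\le K$ points $X$, and $\lambda\ge n/K$,
$$\sum_{j=1}^n\min\{1,\sigma_\lambda(x_j;X_{-j})\}\le4d_{\mathcal F}(1+\log n).$$

Given the bonuses of round $t$, define optimistic values by $W_{t,H+1}=0$ and
$$q_{t,h}=\frac{r_h}H+\mathbb P_hW_{t,h+1},\qquad W_{t,h}(s)=\sum_i\pi_{t,h}(i|s)\,Q_{t,h}(s,i),$$
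$$Q_{t,h}(s,i)=(1-b)\,q_{t,h}(s,a_{t,h}(s,i))+b(B-1),\qquad b=b_{t,h}(s,i).$$
Write $\bar V_h=V_h^*/H$, and let $V^{t}_1$ be the true value of the policy played in round $t$. Below, $s_1$ is an independent draw from the initial distribution.

**Lemma 3 (Optimism on average).**
$$\sum_{t=1}^T\mathbb E\big[\bar V_1(s_1)-W_{t,1}(s_1)\big]\le CHL^2\log(N+1).$$

**Lemma 4 (Cost of optimism).** For every round $t$,
$$\mathbb E\big[W_{t,1}(s_1)-V^t_1(s_1)/H\big]\le \frac{CHL^5D}{m}.$$

Lemma 3 is the main step. Its bound has no $\sqrt T$ term, although the critic is noisy and the optimal action may never be certified. The proof tracks the potential $\exp(\bar V_h-W_{t,h})$, which passes through both the update (6) and the transitions by Jensen's inequality. Together, the two lemmas bound the regret by $\tilde O(H^2(m\log(N+1)+KD/m))$, and our choice of $m$ balances the terms. Full proofs are in Appendices A and B.

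## 4 Extension to arbitrary function classes

Without convexity the linear estimators are unavailable, but the star number still decides learnability.

**Theorem 3 (Safe learnability).** Let $\mathcal F$ and $\mathcal G$ in Assumption 3 be arbitrary uniformly bounded classes. Fix $H$, $N$, $\Delta\le1/2$ and $\delta\le1/16$.

(a) Suppose $\mathfrak s(\mathcal F,\varepsilon)$ and $\mathfrak s(\mathcal G,\varepsilon)$ are finite for all $\varepsilon>0$. Then some $\delta$-safe algorithm has $\mathbb ER_K\le o(K)$, uniformly over all MDPs satisfying Assumptions 1–3.

(b) Suppose $\mathcal G=-\mathcal G$ is scaled to take values in $[-\frac1{32},\frac1{32}]$, and $\mathfrak s(\mathcal G,\varepsilon)=\infty$ for some $\varepsilon>0$. Then for every $K$ there is a family as in Theorem 2 on which every $\delta$-safe algorithm has worst-case expected regret at least $\frac18HK\min\{1,H\varepsilon/\Delta\}$.

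Part (a) is proved in Appendix C and part (b) in Appendix B.

Our upper bounds assume i.i.d. initial states, whereas Amani et al. (2021) allow arbitrary ones. Theorem 1 is false without some such assumption.

**Proposition 2 (Adaptive initial states).** Let $H=N=1$, $\Delta\le1/2$ and $\delta\le1/4$, and let the slopes be affine in a state in $\mathbb R^d$, with $d\ge144$. Suppose an algorithm is $\delta$-safe even when initial states may depend on the cost function and the history. Then its worst-case expected regret is at least $\frac1{96}\min\{K,d\sqrt K/\Delta\}$.

## 5 Examples

The table evaluates Corollary 1, with rates stated up to logarithms and capped at $HK$. For a kernel with Gram matrices $G$ on $K$ points, $\gamma_K=\sup\frac12\log\det(I+G)$. The values of $d_K$ are derived in Appendix D.

| Cost class | $d_K$ | Minimax regret |
|---|---|---|
| Unit ball of linear functions in dimension $d$ | $\Theta(\min\{d,K\})$ | $H^2\sqrt{dK}/\Delta$ |
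| Unit ball of any kernel bounded by $1$ | $\tilde\Theta(\gamma_K)$ | $H^2\sqrt{\gamma_KK}/\Delta$ |
| Hölder ball of order $\nu$ on $[0,1]^p$ | $\Theta(K^{p/(2\nu+p)})$ | $H^2K^{(\nu+p)/(2\nu+p)}/\Delta$ |

The first row includes linear MDPs with finite star convex sets, the case that Amani et al. (2021) show to be tractable. With i.i.d. initial states it improves their stated bound by a factor of $dH$. The second row shows that the information gain is necessary for every kernel.

Safety can also destroy learnability. Linear functions of norm at most one on the unit ball of an infinite-dimensional Hilbert space have $d_K=K$, so safe regret is linear even for $H=1$. Unconstrained contextual bandits with rewards in this class and a fixed number of actions have regret $O(K^{3/4})$ (Foster and Rakhlin, 2020).

Conversely, nondecreasing functions from $\mathbb R$ to $[0,1]$ have infinite eluder dimension but star number $O(1/\varepsilon)$. They are safely learnable by Theorem 3.

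## 6 Conclusion

The star number of the cost class determines whether RL without violations is possible. For balls it also determines the minimax regret, as long as the dynamics are no more complex than the costs. We do not claim that the term in $d_{\mathcal F}$ is optimal when it dominates. Sharp rates for nonconvex classes, and a characterization for adaptive initial states, remain open.

## Appendix A: SOPO proofs

If $T=0$, the algorithm plays only $a_0$ and is safe. In A.2–A.4 we assume $T\ge1$. Then
$$K\ge32LD,\qquad \Delta\ge K^{-1/2},\qquad 2m\le K,\qquad T\lambda\le1,$$
and also $J\le2L$, $B\le8L$ and $\beta^2\le CL\log(N+1)$. Given the earlier rounds, the episodes of a round are i.i.d.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\sigma=\sigma_\lambda(x;X)$. By Cauchy–Schwarz, the objective in (1) is at least $\sigma$ for every $w$.

For the converse, let $\|\cdot\|$ be the gauge of $\mathcal F$ on its linear span, and let $f(X)=(f(x_j))_j$. By homogeneity, $f(x)^2\le\sigma(\lambda\|f\|^2+\|f(X)\|_2^2)$ on the span. The Hahn–Banach theorem extends the functional $(f,f(X))\mapsto f(x)$ to a functional $(f,y)\mapsto\Lambda(f)+\langle w,y\rangle$ that is bounded by $\sqrt{\sigma(\lambda\|f\|^2+\|y\|_2^2)}$. Optimizing over $y$ gives $\Lambda(f)^2/\lambda+\|w\|_2^2\le\sigma$ for every $f\in\mathcal F$. Finally, $\Lambda(f)=f(x)-\langle w,f(X)\rangle$. ∎

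**Lemma 5 (Thinning).** Suppose $p$ points and functions satisfy $|f_j-f_0|(x_j)\ge\varepsilon$ and $\sum_{l\ne j}(f_j-f_0)^2(x_l)\le A$, where $A\ge\varepsilon^2$. Then they contain an $\varepsilon$-star with center $f_0$ of size at least $p\varepsilon^2/(4A)$.

*Proof.* Keep each index independently with probability $\varepsilon^2/(2A)$. Given that $j$ is kept, its sum over the other kept indices has mean at most $\varepsilon^2/2$. That sum is therefore at most $\varepsilon^2$ with probability at least $1/2$. The kept indices with this property form a star, whose expected size is at least $p\varepsilon^2/(4A)$. ∎

*Proof of Lemma 2.* Fix $\theta\in(0,1]$, and let $p$ be the number of $j$ with $\sigma_\lambda(x_j;X_{-j})>\theta$. We claim that $p\le4d_{\mathcal F}/\theta$, and may assume $p\theta\ge1$.

For each such $j$, scaling a witness by a factor in $[-1,1]$ gives $f_j\in\mathcal F$ with $f_j(x_j)=\sqrt{\theta\lambda}$ and $\sum_{l\neq j}f_j(x_l)^2\le\lambda$. Lemma 5 yields a $\sqrt{\theta\lambda}$-star with center $0$ and size $n'=\lceil p\theta/4\rceil$. Since $n'\le p\theta\le K\theta\lambda$, it can be scaled down to a $\sqrt{n'/K}$-star. Hence $n'\le d_{\mathcal F}$, which proves the claim.

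The sum in the lemma is thus at most $\int_0^1\min\{n,4d_{\mathcal F}/\theta\}\,d\theta\le1+4d_{\mathcal F}\log n$. ∎

### A.2 Proof of Proposition 1

For $i\ge1$, call $(h,s,i)$ *valid* in round $t$ if $|\tilde g_t-g_h(s,i)|\le\beta/\sqrt{S_t}$.

**Lemma 6.** Each fixed $(h,s,i)$ is valid in all rounds with probability at least $1-\delta'$. When it is valid in round $t$,
$$0\le B(\alpha^*-\alpha_t)\le\frac{B^2\alpha_t^2u_t}{\Delta^2}+\rho_t,\qquad\text{where }\ \rho_t=\frac{\beta^2}{u_tS_t}.\tag{7}$$
Moreover, $\sum_t\min\{1,\rho_t\}\le4\beta^2\log K$ always holds.

*Proof.* Condition on the earlier rounds and on the step-$h$ pairs of group $1$ of round $j$. By Lemma 1, $\hat g_j-g=e_j+\xi_j$, where $|e_j|\le\sqrt{\lambda u_j}$ and $\xi_j$ is zero-mean and $\sqrt{u_j}$-subGaussian. Also $S_t\le1+TK\le K^2$.

The scalar self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) states that, with probability at least $1-\delta'$, for all $t$,
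$$\Big(\sum_{j<t}\xi_j/u_j\Big)^2\le2S_t\log\big(\sqrt{S_t}/\delta'\big).$$
By Cauchy–Schwarz, $\sum_{j<t}|e_j|/u_j\le\sqrt{\lambda TS_t}\le\sqrt{S_t}$. Validity follows from $|g|\le1$ and the identity $S_t(\tilde g_t-g)=\sum_{j<t}(e_j+\xi_j)/u_j-g$.

Validity gives $g\le U_t\le g+2\beta/\sqrt{S_t}$, so $0\le1/\alpha_t-1/\alpha^*\le2\beta/(\Delta\sqrt{S_t})$. Therefore $0\le B(\alpha^*-\alpha_t)\le2B\beta\alpha_t/(\Delta\sqrt{S_t})$, and the AM–GM inequality gives (7).

Finally, $\min\{1,x\}\le2\log(1+x)$ implies $\min\{1,\rho_t\}\le2\beta^2\log(S_{t+1}/S_t)$, and this telescopes. ∎

Lemma 6 concerns a fixed state, but the visited states depend on the past noise. The next lemma handles this dependence.

**Lemma 7 (Domination).** For each $h$ there is a deterministic measure $\nu_h$ of mass at most $K(N+1)^J$ such that, under every Markov policy and for every $E\subseteq\mathcal S$,
$$\Pr(s_h\in E)\le\nu_h(E)+2^{-J}.$$

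*Proof.* We first find a measure $\mu_h$ of mass at most $K$ such that every residual $R_h(\cdot|z)=(\mathbb P_h(\cdot|z)-\mu_h)_+$, for $z\in\mathcal S\times\mathcal A$, has mass at most $1/2$. Start from $\mu_h=0$. While some $z$ violates the requirement, replace $\mu_h$ by the maximum of the measures $\mu_h$ and $\mathbb P_h(\cdot|z)$. Each step adds mass in $(1/2,1]$.

Suppose that $K$ steps occur, at pairs $z_1,\dots,z_K$. Partition $\mathcal S$ into sets $E_j$ according to which $\mathbb P_h(\cdot|z_j)$ has the largest density. The functions $f_j=\mathbb P_h(E_j|\cdot)$ lie in $\mathcal F$, are nonnegative, sum to one, and satisfy $\sum_jf_j(z_j)>K/2$. With $\sigma_j=\sigma_1(z_j;(z_l)_{l\ne j})$ we have
$$f_j(z_j)^2\le\min\{1,\sigma_j\}\Big(1+\sum_{l\ne j}f_j(z_l)^2\Big).$$
Cauchy–Schwarz and Lemma 2 give $K^2/4<4d_{\mathcal F}L\cdot2K$. This contradicts $K\ge32LD$, so the procedure stops in fewer than $K$ steps.

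Now fix a policy $\pi$, let $p_h$ be the law of $s_h$, and put $\mu_0=p_1$. Let $R_h^\pi$ be $R_h$ averaged over the action. Iterating $p_{h+1}\le\mu_h+p_hR_h^\pi$ gives
$$p_h\le\sum_{j=0}^{\min\{J,h\}-1}\mu_{h-1-j}R^\pi_{h-j}\cdots R^\pi_{h-1}+\mathbf 1\{h>J\}\,p_{h-J}R^\pi_{h-J}\cdots R^\pi_{h-1}.$$
The last term has mass at most $2^{-J}$. By Assumption 1,
$$R_h^\pi(\cdot|s)\le\mathbb P_h(\cdot|s,a_0)+\sum_{i\in[N]}\mathbb P_h(\cdot|s,(i,1)).$$
The kernel on the right has mass $N+1$ and does not depend on $\pi$. Substituting it into the sum over $j$ defines $\nu_h$. ∎

To prove Proposition 1, let $E_{t,h}$ be the set of states at which some direction is invalid in round $t$. This set is determined before the round, and by (7) the algorithm plays safely outside it. By Lemma 7, Fubini's theorem and Lemma 6, a given step of a given episode is unsafe with probability at most
$$\mathbb E\,\nu_h(E_{t,h})+2^{-J}\le N\delta'K(N+1)^J+2^{-J}\le\frac{\delta}{KH}.$$
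A union bound completes the proof. ∎

### A.3 Proof of Lemma 3

By backward induction, $Y_h$, $\bar Y_h$, $q_{t,h}$ and $W_{t,h}$ take values in $[0,B-1+(H-h+1)/H]$. Assumption 3 and convexity then give $q_{t,h}\in B\mathcal F$.

Let $\mathbb E'$ denote expectation conditional on the earlier rounds, the first $J$ groups of round $t$, and the step-$h$ pairs of its last $J$ groups. Under this conditioning the labels $\bar Y_h$ are independent, with means $q_{t,h}(s_h,a_h)$.

**Lemma 8 (Critic).** Fix $t,h,s,i$.

1. We always have $\mathbb E'\hat Q\le Q+\lambda$.
2. If $(h,s,i)$ is covered, then $\mathbb E'e^{-\hat Q}\le e^{-Q+2b+\lambda}$.
3. The triple is covered with probability at least $1-2^{-J}$.

*Proof.* If the triple is not covered, then for every $j\in[J]$ group $J+j$ gives a strictly larger sensitivity than group $j$. Given the earlier rounds, these $J$ events are independent and each has probability at most $1/2$. This proves claim 3.

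If $b=1$, then $\hat Q=Q-1$ and claims 1 and 2 hold. If the triple is not covered, then $\hat Q=b(B-2)\le Q$.

In the remaining case $B^2v_t\le b$. By Lemma 1 and Hoeffding's lemma, the unclipped value in (5) is $Z=Q-b+\kappa+\xi$, where the bias $\kappa$ and the noise $\xi$ satisfy
$$|\kappa|\le\sqrt{\lambda b}\le\frac{b+\lambda}2,\qquad \mathbb E'\xi=0,\qquad \mathbb E'\xi^2\le\frac b4,\qquad \mathbb E'e^{-\xi}\le e^{b/8}.$$
Since $\hat Q\ge Z$, claim 2 follows. Since $Q\ge b(B-1)$ and $\lambda\le1$, we have $\mathbb E'Z\ge-1/2$. Hence
$$\hat Q\le Z+(|\xi|-1/2)_+\le Z+\xi^2/2,$$
and $\mathbb E'\hat Q\le Q-b+(b+\lambda)/2+b/8\le Q+\lambda$. ∎

Put $\Phi_{t,h}=\exp(\bar V_h-W_{t,h})\le e$. Fix $h$ and $s$. Let $a^*$ be an optimal safe action there, equal to $(i^*,\alpha^*)$ or to $a_0$. In the latter case put $i^*=0$ and $\rho_t=0$, and regard the triple as valid. Write $\hat V_t=\sum_i\pi_{t,h}(i|s)\hat Q_{t,h}(s,i)$ and $\bar V=\bar V_h(s)$.

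**Step 1: the update.** The function $x\mapsto\exp(-e^{-1-x})$ is concave on $[-1,\infty)$. Applying Jensen's inequality to the normalizer in (6),
$$\log\frac{\pi_{t+1,h}(i^*|s)}{\pi_{t,h}(i^*|s)}\ge e^{-1}\big(e^{-\hat V_t}-e^{-\hat Q_t(i^*)}\big).$$
The left side sums over $t$ to at most $\log(N+1)$. Since $\bar V\le1$,
$$\sum_t e^{\bar V-\hat V_t}\le\sum_te^{\bar V-\hat Q_t(i^*)}+e^2\log(N+1).\tag{8}$$

**Step 2: the left side of (8).** By Jensen's inequality and Lemma 8,
$$\mathbb E'e^{\bar V-\hat V_t}\ge e^{-\lambda}\Phi_{t,h}(s)\ge\Phi_{t,h}(s)-e\lambda.$$

**Step 3: the right side of (8).** All quantities now refer to $i^*$. There are three cases, each determined by the conditioning in $\mathbb E'$.

(i) The triple is uncovered or invalid, or $\rho_t\ge1$. Then we use $e^{\bar V-\hat Q}\le e^2\le9$.

(ii) Case (i) fails and $Q\ge B-4$. Lemma 8 gives $\mathbb E'e^{\bar V-\hat Q}\le e^{8-B}=1/K$.

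(iii) Case (i) fails and $Q<B-4$. Let $q=q_{t,h}(s,a_{t,h}(s,i^*))$. Since $Q$ is a convex combination of $q$ and $B-1$, we have $b<1$ and $q<B-4$. Thus
$$Q=q+b(B-1-q)\ge q+3b.$$
The function $q_{t,h}$ is affine in the step length and takes values in $[0,B]$. By (7) and (3), this gives $q\ge q_{t,h}(s,a^*)-b-\rho_t$. Therefore $Q-2b\ge q_{t,h}(s,a^*)-\rho_t$.

The Bellman equation gives $\bar V-q_{t,h}(s,a^*)=[\mathbb P_h(\bar V_{h+1}-W_{t,h+1})](s,a^*)$. By Lemma 8 and Jensen's inequality,
$$\mathbb E'e^{\bar V-\hat Q}\le e^{\rho_t+\lambda}[\mathbb P_h\Phi_{t,h+1}](s,a^*)\le[\mathbb P_h\Phi_{t,h+1}](s,a^*)+9(\rho_t+\lambda).$$
The last step uses $\rho_t+\lambda\le2$ and $\Phi_{t,h+1}\le e$.

Combining the three cases,
$$\mathbb Ee^{\bar V-\hat Q_t(i^*)}\le\mathbb E[\mathbb P_h\Phi_{t,h+1}](s,a^*)+9\big(\mathbb E\min\{1,\rho_t\}+\lambda+2^{-J}+\delta'\big)+\frac1K.$$

**Step 4: the recursion.** Let $\Psi_h=\sum_t(\mathbb E\Phi_{t,h}-1)$. The action $a^*$ is deterministic and does not depend on $t$. Each of $T\lambda$, $T2^{-J}$, $T\delta'$ and $T/K$ is at most $1$. So (8), Steps 2 and 3, and Lemma 6 give
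$$\Psi_h(s)\le[\mathbb P_h\Psi_{h+1}](s,a^*)+CL^2\log(N+1).$$
Since $\Psi_{H+1}=0$, we obtain $\Psi_1\le CHL^2\log(N+1)$ at every state. The lemma follows from $x\le e^x-1$. ∎

### A.4 Proof of Lemma 4

Draw a fresh episode from the policy of round $t$. By (4), $Y_1\le\sum_hr_h/H+B\sum_hb_{t,h}(s_h,i_h)$. It therefore suffices to show that $\mathbb E\,b_{t,h}(s_h,i_h)\le CL^4D/m$.

The fresh step-$h$ pair and the $m$ pairs of any one group are exchangeable, and $\lambda\ge(m+1)/K$. Applying Lemma 2 to each of the first $J$ groups gives
$$\mathbb E\min\{1,v_t\}\le4Jd_{\mathcal F}L/m.$$

For the cost term, $\alpha_t^2u_t$ is at most $1/K$ plus the sensitivity of the point $(\psi(s_h,i_h),\alpha_t)$. Consider the fresh episode together with group $1$, and discard the episodes that play $a_0$ at step $h$. Split the rest into at most $1+\log_2(1/\Delta)\le L$ parts, within which step lengths differ by a factor of at most $2$. For $j$ in a part $I$ and any $f\in\mathcal G$,
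$$\frac{\alpha_j^2f(x_j)^2}{\lambda+\sum_{l\ne j}\alpha_l^2f(x_l)^2}\le\frac{4f(x_j)^2}{\lambda+\sum_{l\in I\setminus\{j\}}f(x_l)^2}.$$
Lemma 2 on each part and exchangeability give $\mathbb E\min\{1,\alpha_t^2u_t\}\le(16d_{\mathcal G}L^2+1)/m$. Substituting both bounds into (3) proves the claim. ∎

### A.5 Proof of Theorem 1

Safety is Proposition 1. If $K<\max\{32LD,\log(N+1)\}$, the regret bound follows from $R_K\le HK$.

Otherwise, each round has $2Jm$ episodes, and fewer than $2Jm$ episodes remain at the end. By Lemmas 3 and 4,
$$\mathbb ER_K\le2JmH\Big(1+CHL^2\log(N+1)+\frac{CTHL^5D}m\Big)\le CH^2\Big(mL^3\log(N+1)+\frac{KL^5D}{m}\Big).$$
Since $m$ is within a factor of $2$ of $L\sqrt{KD/\log(N+1)}$, this is at most $CL^4H^2\sqrt{KD\log(N+1)}$. ∎

## Appendix B: Lower bound proofs

### B.1 Proofs of Theorems 2 and 3(b)

**Lemma 9.** Let $1\le n\le K$, $\Delta\le1/2$ and $\delta\le1/16$. Suppose that $f_0,\dots,f_n\in\mathcal G$, and that $e_j=f_j-f_0$ satisfies
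$$e_j(x_j)\ge\zeta>0,\qquad\sum_{l=1}^ne_j(x_l)^2\le\frac n{128K}$$
for each $j\in[n]$. Then there is a family as in Theorem 2 on which every $\delta$-safe algorithm has worst-case expected regret at least $\frac18HK\min\{1,H\zeta/\Delta\}$.

*Proof.* **The family.** A state $(l,y)\in[n]\times\{0,1\}$ has feature $x_l$, and there is one direction. At every step the label $l$ is drawn afresh, uniformly. Initially $y=1$. Playing step length $\alpha$ earns reward $\alpha y$, and the next bit is Bernoulli$(\alpha y)$. We may take $\mathcal F=\{u+w\alpha y:|u|,|w|\le1\}$, which is two-dimensional and so has $d_{\mathcal F}\le4$ by Appendix D.

Let $\tau_h\equiv1/4$, $\tau=1/4+\Delta$ and $\bar g_h=\Delta-f_0\circ\psi$, and let the noise be standard Gaussian. In the MDP $M_0$, all slopes equal $\Delta$. In $M_{h,j}$, the slope at step $h$ is $\Delta+e_j(x_l)$ and the other slopes are unchanged. All costs lie in $[0,1]$. In $M_0$ every action is safe, and $V_1^*=H$ at the initial states.

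**Long steps are rare.** Call a step *long* if $\alpha>\alpha_0:=\Delta/(\Delta+\zeta)$. Let $A_{h,j}$ be the event that a long step is ever played at step $h$ with label $j$. Such a step is unsafe in $M_{h,j}$.

The KL divergence between the laws of the interaction under $M_0$ and $M_{h,j}$ is at most $\frac K{2n}\sum_le_j(x_l)^2\le1/256$. By Pinsker's inequality, $A_{h,j}$ has probability at most $\delta+1/16\le1/8$ under $M_0$.

The number of episodes with label $j$ at step $h$ is Binomial$(K,1/n)$, with second moment at most $2(K/n)^2$. By Cauchy–Schwarz, the expected number of long steps at step $h$ under $M_0$ is at most $n\sqrt{2(K/n)^2/8}=K/2$.

**Regret.** Let $p_h$ be the probability under $M_0$ that $y=1$ at step $h$ of a uniformly random episode. Then
$$p_h-p_{h+1}=\mathbb E[y_h(1-\alpha_h)]\ge(1-\alpha_0)(p_h-1/2).$$
Hence $p_{h+1}\le(1+\alpha_0^h)/2$. The expected reward at step $h$ is $p_{h+1}$. Also $\alpha_0^h\le1/(1+h\zeta/\Delta)$, so $1-\alpha_0^h\ge\frac h{2H}\min\{1,H\zeta/\Delta\}$. Therefore
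$$\mathbb ER_K\ge\frac K2\sum_{h=1}^H(1-\alpha_0^h)\ge\frac{HK}8\min\{1,H\zeta/\Delta\}.\qquad∎$$

For Theorem 2, assume $n=d_K(\mathcal G)\ge1$ and let $\varepsilon=\sqrt{n/K}$. Take an $\varepsilon$-star of size $n$ with center $0$, and scale each function so that $f_j(x_j)=\varepsilon/16$. Lemma 9 applies with $\zeta=\varepsilon/16$.

For Theorem 3(b), take an $\varepsilon$-star of size $2K$. At least $K$ of the deviations $e_j(x_j)$ have the same sign, and by symmetry we may assume that it is positive. Since $\varepsilon\le e_j(x_j)\le1/16$, Lemma 9 applies with $n=K$ and $\zeta=\varepsilon$. ∎

### B.2 Proof of Proposition 2

Let $\zeta=\min\{\Delta/2,\ d/(8\sqrt K)\}$, and let $\omega$ be uniform on $\{\pm1\}^d$. A state is a vector $\xi\in\{\pm1\}^d$. The reward is $\alpha$, and the slope is $\Delta+\zeta\langle\omega,\xi\rangle/d$. The baseline cost, threshold and noise are as in Lemma 9.

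First let the states be i.i.d. uniform. Comparing with the model $\zeta=0$ shows that the mutual information between $\omega$ and the history before any episode $k$ is at most $K\zeta^2/(2d)\le d/128$.

Marton's (1986) inequality states that any law $P$ on $\{\pm1\}^d$ can be coupled with the uniform law $U$ at expected Hamming distance at most $\sqrt{d\,\mathrm{KL}(P\|U)/2}$. Apply it to the posterior of $\omega$. An adversary who knows $\omega$ can then draw the state $\xi_k$ so that it is uniform given the history, and its expected Hamming distance from $\omega$ is at most $d/16$.

With probability at least $3/4$, this state has slope at least $\Delta+\zeta/2$. Safety therefore forces
$$\alpha_k\le\frac{\Delta}{\Delta+\zeta/2}\le1-\frac\zeta{3\Delta}$$
with probability at least $1/2$.

The law of $\alpha_k$ is the same with and without this intervention. So in the i.i.d. process, $\mathbb E\alpha_k\le1-\zeta/(6\Delta)$ for every $k$. In that process the longest safe step has mean at least $1-\zeta/(\Delta\sqrt d)$. Since $d\ge144$, the regret averaged over $\omega$ is at least $K\zeta/(12\Delta)$. ∎

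## Appendix C: Proof of Theorem 3(a)

In Lemmas 10 and 11, $\mathcal G$ is a uniformly bounded class with finite star number at every scale. The first lemma adapts the counting argument of Alon et al. (1997).

**Lemma 10.** For fixed $\eta>0$, the restriction of $\mathcal G$ to any $m\ge2$ points has a $3\eta$-cover in the sup norm of size $\exp(O(\log^2m))$.

*Proof.* Let $k=\mathfrak s(\mathcal G,\eta)+1$, and take a family of functions that are pairwise more than $3\eta$ apart on the points. Round their values down to a grid of mesh $\eta/\sqrt k$ with $M$ values.

A *pattern* is a set of coordinates together with, for each of them, two grid values at least $2\eta$ apart. A family *realizes* a pattern if all combinations of these values occur in it. A realized pattern with $k$ coordinates would give an $\eta$-star of size $k$, by changing one coordinate at a time. So at most $(mM^2)^k$ patterns are realized.

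We claim that a family with at least $2(mM^2)^r$ members realizes at least $2^r$ patterns. For $r=0$, it realizes the empty pattern. For $r\ge1$, form $(mM^2)^r$ disjoint pairs. Each pair differs by at least $2\eta$ at some coordinate. By the pigeonhole principle, $2(mM^2)^{r-1}$ pairs share this coordinate and the two values there. They give two subfamilies, each of which realizes at least $2^{r-1}$ patterns that avoid the coordinate. Every pattern realized by both extends to a new pattern that includes it. This proves the claim.

Comparing the two counts bounds the size of the family by $\exp(O(\log^2m))$. A maximal family is a cover. ∎

**Lemma 11 (Interval estimates).** Fix $\varepsilon,\delta_0\in(0,1)$ and a subGaussian noise level. The following holds for all sufficiently large $m$, uniformly over $f\in\mathcal G$ and the sampling distribution. From $m$ i.i.d. noisy evaluations of $f$, one can construct functions $f^-\le f^+$ such that:

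1. with probability at least $1-\delta_0$, we have $f^-\le f\le f^+$ everywhere;
2. for a fresh sample point $x$, we have $\mathbb E\min\{1,f^+(x)-f^-(x)\}\le3\varepsilon+\delta_0$.

*Proof.* Choose $\theta>0$ with $16\theta\,\mathfrak s(\mathcal G,\varepsilon)\le\varepsilon^3$. For large $m$, with probability at least $1-\delta_0$,
$$\sup_{f'\in\mathcal G}\Big|\sum_j\epsilon_j(f'-f)(x_j)\Big|\le\theta m.$$
Indeed, the maximum over the cover of Lemma 10 is $O(\sqrt m\log m)$ by a union bound. The remainder is at most $3\eta\sum_j|\epsilon_j|$, which is at most $\theta m/2$ with probability $1-\delta_0/2$ for small fixed $\eta$, by Markov's inequality.

Let $f^\pm$ be the upper and lower envelopes of the functions whose total squared loss is within $2\theta m$ of the infimum. On the event above, $f$ is one of these functions, and each of them satisfies $\sum_j(f'-f)^2(x_j)\le4\theta m$.

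Among any $m+1$ points, call $x_j$ *exposed* if some $f'\in\mathcal G$ has $|f'-f|(x_j)\ge\varepsilon$ and $\sum_{l\ne j}(f'-f)^2(x_l)\le4\theta m$. By Lemma 5, at most $16\theta m\,\mathfrak s(\mathcal G,\varepsilon)/\varepsilon^2\le\varepsilon m$ points are exposed. By exchangeability, the fresh point is exposed with probability at most $\varepsilon$. If it is not exposed and the event above holds, its interval has width at most $2\varepsilon$. ∎

**The algorithm.** We combine these intervals with the on-policy scheme of Liu et al. (2023). Fix $T$ and $\varepsilon$, and put $\delta_0=\min\{\delta,\varepsilon\}/(3TH)$ and $m=\lfloor K/(TH)\rfloor$. Start with uniform $\pi_1$ and step lengths $\alpha_1\equiv\Delta$. In round $t$, play $H$ groups of $m$ episodes with the current policy. After round $T$, play $a_0$.

Within a round, set $\hat V_{t,H+1}=0$. For $h=H,\dots,1$, apply Lemma 11 to group $h$ to obtain intervals $r^\pm$, $p^\pm$ and $g^\pm$ for $r_h$, $\mathbb P_h\hat V_{t,h+1}$ and $g_h$. The function $\hat V_{t,h+1}$ does not depend on that group. Cost labels are divided by the step length, so their noise is $1/\Delta$-subGaussian. The index $i=0$ is treated as an extra point at which all of $\mathcal G$ vanishes. Define
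$$\alpha_{t+1}=\max\Big\{\alpha_t,\ \frac{\Delta_h(s)}{\max\{\Delta_h(s),g^+\}}\Big\},$$
$$\hat Q_{t,h}(s,i)=\Big(\frac{r^+}H+p^+\Big)(s,a_{t,h}(s,i))+\frac{(g^+-g^-)(s,i)}{\Delta},$$
with $\hat Q_{t,h}$ clipped to $[0,(H-h+1)/H]$. Let $\hat V_{t,h}$ be its average under $\pi_{t,h}$.

Update $\pi$ at each $(h,s)$ by exponential weights with gains $\hat Q_{t,h}$. For gains in $[0,1]$, this rule has regret at most $\sqrt{T\log(N+1)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**Analysis.** For large $K$, all intervals are correct with probability at least $1-\min\{\delta,\varepsilon\}$. On this event $\alpha_t\le\alpha^*$, so every action is safe. Also $\alpha^*-\alpha_{t+1}\le(g^+-g^-)/\Delta$.

The function $q=r_h/H+\mathbb P_h\hat V_{t,h+1}$ is affine in $\alpha$ and lies in the clipping range. Hence, for an optimal action $a^*$ with index $i^*$,
$$\hat Q_{t,h}(s,i^*)\ge q(s,a^*)-(\alpha_{t+1}-\alpha_t),$$
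where the increment is omitted if $i^*=0$. The increments sum to at most $1$. Backward induction on $h$ gives, at every state,
$$\sum_t(\bar V_1-\hat V_{t,1})\le H\big(1+\sqrt{T\log(N+1)}\big).$$

On the same event, $\hat Q_{t,h}(s,i)$ exceeds $q(s,a_{t,h}(s,i))$ by at most
$$\min\big\{1,\ (r^+-r^-)+(p^+-p^-)+(g^+-g^-)/\Delta\big\}.$$
By Lemma 11, this quantity has mean at most $12\varepsilon/\Delta$ under the policy of round $t$. Summing over $h$ bounds $\hat V_{t,1}-V^t_1/H$. Accounting for the failure event and the leftover episodes,
$$\frac{\mathbb ER_K}K\le H^2\Big(\frac{1+\sqrt{T\log(N+1)}}T+\frac{12\varepsilon}\Delta\Big)+H\varepsilon+\frac{TH^2}K.$$
Letting $T\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $K$ proves the theorem. ∎

## Appendix D: Star numbers of the examples

In a star with center $0$ in a ball, we may rescale so that $f_j(x_j)=\varepsilon=\sqrt{n/K}$.

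**Linear classes.** In a $d$-dimensional function space, the leverage scores $\sup_ff(x_j)^2/\sum_lf(x_l)^2$ sum to at most $d$. In a star each score is at least $1/2$, so $d_K\le2d$. Coordinate vectors and coordinate functions show that $d_K\ge\min\{d,K\}$.

**Kernels.** Repeat each point of a star $k=\lfloor K/n\rfloor$ times, so that $k\varepsilon^2\ge1/2$. The Gram matrix $G$ of the resulting points satisfies
$$2\gamma_K\ge\operatorname{tr}\big(G(I+G)^{-1}\big)=\sum_jk\sup_{f\in\mathcal G}\frac{f(x_j)^2}{1+k\sum_lf(x_l)^2}\ge\frac{nk\varepsilon^2}{1+2k\varepsilon^2}\ge\frac n4.$$
Thus $d_K\le8\gamma_K$.

Conversely, put any $K$ points in uniformly random order. We have
$$\log\det(I+G)=\sum_t\log\big(1+\sigma_1(x_t;x_1,\dots,x_{t-1})\big).$$
Each sensitivity is at most $1$. By Lemma 2 and exchangeability, the $t$-th one has mean at most $4d_{\mathcal G}(1+\log K)/t$. Hence $\gamma_K\le2d_{\mathcal G}(1+\log K)^2$.

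**Hölder classes.** Constants here depend on $\nu$ and $p$. Disjoint bumps give $\varepsilon$-stars of size $\Omega(\varepsilon^{-p/\nu})$.

For the converse, let $k$ be the dimension of the space of Taylor polynomials. Partition the cube into $O(\varepsilon^{-p/\nu})$ cells, on each of which every function is within $\varepsilon/(8\sqrt k)$ of such a polynomial. If a cell contained $4k$ points of a star, each would have polynomial leverage score at least $(3/4)^2/((3/4)^2+(5/4)^2)>1/4$ among them. This is impossible, so stars have size $O(\varepsilon^{-p/\nu})$. Substituting $\varepsilon=\sqrt{n/K}$ gives $d_K=\Theta(K^{p/(2\nu+p)})$.

**Nondecreasing functions.** Sort the points of an $\varepsilon$-star with any center $f_0$. Suppose that $f_j(x_j)\ge f_0(x_j)+\varepsilon$ and $j\le n-5$. At one of the next five points $|f_j-f_0|<\varepsilon/2$, so $f_0(x_{j+5})\ge f_0(x_j)+\varepsilon/2$. This can happen for at most $10/\varepsilon$ indices. Negative deviations are symmetric, so the star number is at most $20/\varepsilon+10$. Threshold functions at an increasing sequence of points show that the eluder dimension is infinite. ∎
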